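# Distance from Convexity of the Real Solvability Set of Meshed Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The real solvability set of a power network consists of the real power injections that can be realized when reactive powers and voltage magnitudes are unconstrained. It is known to be convex if the network has no loops or no reactance. We determine how much convexity survives when both are present, for networks of lossy lines with one slack bus and no shunts. Our measure is the largest factor $\Gamma$ by which the convex hull of the set overstates the load that can be served, with over-satisfaction of loads allowed. For $n$ PQ-buses, $\mu$ independent loops and impedance angles at most $\phi$, the worst value of $\log\Gamma$ is of order $\min\{\mu\phi,\,n\phi^2\}$. This holds provided $\phi$ is bounded away from $\pi/2$, $\mu\ge3$, and $n\phi$ exceeds an absolute constant. The upper bound covers all topologies and unequal $x/r$ ratios. The lower bound comes from homogeneous series-parallel networks with widely varying line impedances. Finally, for every fixed rational $x/r>0$ and $\delta>0$, we prove that the largest load at one bus of a homogeneous meshed network is NP-hard to approximate within a factor $2^{n^{1-\delta}}$.

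## I. Introduction

The margin between an operating point and voltage collapse is determined by the solvability set, that is, by the injections for which the Power Flow equations have a solution. Convex methods cannot distinguish this set from its convex hull. When the set is not convex, one would like to know how large an error this causes. We study this question for the real solvability set $F$, in which only real powers are prescribed.

Examples of non-convexity are well known [2], [3], and the positive results describe special classes of networks. Under suitable assumptions on the constraints, the conic and semidefinite relaxations [4], [5] are exact for trees [6], for resistive networks and their small perturbations [5], for certain networks whose loops are triangles [7], and for networks equipped with phase shifters [8], [9]. Without phase shifters, the relaxed angles need not close around a loop [10]. Convexity for DC networks is treated in [11], [12]. The work closest to ours is that of Dymarsky and Turitsyn [1]. They proved that $F$ is convex for every tree and for every purely resistive network, and asked how far such results extend. On the computational side, AC feasibility is NP-hard with fixed voltage magnitudes and angle limits [13], [14], and problems with indivisible loads are hard to approximate [15].

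Here we quantify the error for arbitrary topology, assuming one slack bus, lossy lines and no shunts. Let $\Gamma$ be the largest ratio between the loadability of the convex hull of $F$ and that of $F$, where loads may be over-satisfied. We prove

$$\log\Gamma\le\min\{400\,\mu\tan\phi\sec\phi,\ \ 2n\log\sec\phi\}.$$

The first bound does not depend on the number of buses or on the sizes of the impedances. It vanishes when $\mu=0$ or $\phi=0$, the two cases of [1]. For $\phi$ bounded away from $\pi/2$, $\mu\ge3$ and $n\phi$ large enough, we construct networks that match this bound on $\log\Gamma$ up to a constant factor. In particular, an arbitrarily small uniform $x/r$ ratio allows an exponentially large error, already on series-parallel networks. On general graphs no polynomial-time method does much better than the convex one, unless P = NP. To our knowledge, neither the bounds nor this inapproximability, which uses no operational limits, were known. The examples are worst cases: their impedances span an exponentially wide range and their voltages are far from nominal.

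Section II introduces the model and the relaxation we use. Section III proves the upper bounds. Section IV gives the matching examples and the hardness result, and Section V lists what remains open.

## II. Notations and Methodology

### A. Model and Notations

The network is a connected simple graph with PQ-buses $1,\dots,n$ and a slack bus $0$, where $V_0=1$. It has $n+\mu$ lines, so $\mu$ is the number of independent loops. A line $i\sim k$ has admittance

$$y_{ik}=g_{ik}(1-j\tau_{ik}),\qquad g_{ik}>0,\qquad|\tau_{ik}|\le\tan\phi,$$

where $\tau_{ik}$ is its $x/r$ ratio and $0\le\phi<\pi/2$. The network is homogeneous if all $\tau_{ik}$ are equal. The real injections are

$$P_i=\Re\Big(V_i\sum_{k\sim i}y^*_{ik}(V_i-V_k)^*\Big),\tag{1}$$

and $F\subset\mathbb R^n$ is the set of all vectors $(P_1,\dots,P_n)$ of this form. Negative $P_i$ means consumption.

A *demand* is a non-zero vector $d\ge0$. For $X\subset\mathbb R^n$, define the loadability

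$$\Lambda_X(d)=\sup\{\Lambda:\ p\le-\Lambda d\text{ for some }p\in X\},$$

and put

$$\Gamma=\sup_d\ \Lambda_{\operatorname{conv}F}(d)/\Lambda_F(d).$$

The componentwise inequality is the load over-satisfaction convention of [5]. We indicate below when it can be replaced by equality.

### B. Relaxation of the Angles

Write $V_i=u_ie^{j\psi_i}$ with $u_i\ge0$, and $\theta_{ik}=\psi_k-\psi_i$. Then

$$P_i(u,\theta)=\sum_{k\sim i}g_{ik}u_i(u_i-\lambda_{ik}u_k),\qquad\lambda_{ik}=\cos\theta_{ik}+\tau_{ik}\sin\theta_{ik}.\tag{2}$$

We use (2) for arbitrary antisymmetric $\theta$, always with $u_0=1$. If $\theta$ sums to a multiple of $2\pi$ around every cycle, then $P(u,\theta)\in F$.

Let $R$ be the conic relaxation of [4]. It consists of the vectors

$$p_i=\sum_{k\sim i}g_{ik}\big[v_i-\Re\big((1+j\tau_{ik})W_{ik}\big)\big],$$

where $v_0=1$, $v_i\ge0$, $W_{ki}=W_{ik}^*$ and $|W_{ik}|^2\le v_iv_k$. The set $R$ is convex and contains every $P(u,\theta)$, so it contains $\operatorname{conv}F$.

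Call a line *internal* if it joins two PQ-buses. With $u_i=\sqrt{v_i}$,

$$\sum_ip_i\ge\sum_{\rm internal}g_{ik}(u_i-u_k)^2+\sum_{i\sim0}g_{i0}(u_i^2-u_i\sec\phi).\tag{3}$$

Hence an upper bound on $p$ confines $(v,W)$ to a compact set.

If removing the slack disconnects the network, then $F$ and $R$ are Cartesian products over the components, and upper bounds can be proved for each component separately. Until the end of Section III we therefore assume that the internal lines connect all PQ-buses.

The next lemma is a form of the known exactness of the relaxation with phase shifters [8], [9]. We prove it because we need the multipliers.

**Lemma 1.** For every demand, $\Lambda=\Lambda_R(d)$ is positive and finite. There exist $c_1,\dots,c_n>0$ with $c\cdot d=1$, and $u_1,\dots,u_n>0$, such that, with $c_0=0$ and

$$\theta_{ik}=\arctan\Big(\tau_{ik}\frac{c_i-c_k}{c_i+c_k}\Big),\tag{4}$$

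we have $P(u,\theta)\le-\Lambda d$ and $c\cdot P(u,\theta)=\min_{p\in R}c\cdot p=-\Lambda$.

**Proof.** For small $\epsilon>0$, the real solution of $\sum_kg_{ik}(V_i-V_k)=-\epsilon$, $i\ge1$, is positive and has all $P_i<0$. Thus the convex program defining $\Lambda$ satisfies Slater's condition, and $\Lambda>0$. By (3) its optimum is attained. Lagrange duality gives $c\ge0$ with $c\cdot d=1$ such that the optimal $(v,W)$ minimizes $c\cdot p$, with value $-\Lambda$.

The variable $W_{ik}$ enters $c\cdot p$ through the term

$$-g_{ik}\Re\big[(c_i+c_k+j\tau_{ik}(c_i-c_k))W_{ik}\big].\tag{5}$$

If $c_i=0<c_k$ on an internal line, then $c\cdot p$ is unbounded below as $v_i\to\infty$. Hence all $c_i$ with $i\geq1$ are positive.

After minimizing over $W$, we obtain a quadratic function of $u=\sqrt v$ in which $u_iu_k$ has a negative coefficient on every line. At its minimum, $u_i=0$ is impossible next to a bus with $u_k>0$. Since $u_0=1$, all $u_i$ are positive. The unique minimizer of (5) is then $W_{ik}=u_iu_ke^{-j\theta_{ik}}$ with $\theta$ given by (4). ∎

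**Lemma 2.** Fix $\theta$ with all $\lambda_{ik}\ge0$. If $P(u,\theta)\le p$ for some $u\ge0$, then $P(u',\theta)=p$ for some $u'\ge0$.

**Proof.** By (3), the solutions $u\ge0$ of the inequality form a compact set. Take one that maximizes $\sum u_i$. If $P_i<p_i$, a small increase of $u_i$ preserves this inequality and increases no other $P_k$, a contradiction. ∎

## III. Approximate Convexity for Arbitrary Topology

### A. Almost resistive networks

We first compare the network with the resistive network that has the same conductances. The idea is to turn a supporting hyperplane for the latter into one for the former by moving its coefficients closer together.

**Theorem 1.** For every network and every demand, $-\cos^{2n}\!\phi\ \Lambda_R(d)\,d\in F$. In particular, $\Gamma\le\sec^{2n}\phi$.

**Proof.** Apply Lemma 1 with all $\tau_{ik}$ replaced by zero, and let $\Lambda_0$ and $c$ be the result. Then $\theta=0$, and $P(u,0)$ does not depend on $\tau$. By Lemma 2, $-\Lambda d\in F$ for all $\Lambda\le\Lambda_0$. It remains to prove $\Lambda_R(d)\le\Lambda_0\sec^{2n}\phi$.

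Put $t_{ik}=|\log(c_i/c_k)|$. In the variables $x_i=\sqrt{c_i}\,u_i\ge0$, the inequality $c\cdot P(u,0)\ge-\Lambda_0$ reads $\mathcal E(x)\ge-\Lambda_0$, where

$$\mathcal E(x)=\sum_{\rm internal}g_{ik}\big[x_i^2+x_k^2-2\cosh(t_{ik}/2)x_ix_k\big]+\sum_{i\sim0}g_{i0}\big[x_i^2-\sqrt{c_i}\,x_i\big].$$

For $t\ge0$ define $\sigma(t)$ by $\sinh(\sigma/2)=\cos\phi\,\sinh(t/2)$. Its derivative is non-decreasing and at most one, and $\sigma(0)=0$. Therefore $\sigma$ is superadditive, and $t-\sigma(t)$ lies between $0$ and its limit $2\log\sec\phi$.

Number the buses so that $c_1\ge\dots\ge c_n$, and define $c'$ by

$$c_1'=c_1,\qquad\log(c'_i/c'_{i+1})=\sigma\big(\log(c_i/c_{i+1})\big).$$

Then $c_i\le c_i'\le c_i\sec^{2n-2}\phi$. By superadditivity, $t'_{ik}=|\log(c'_i/c'_k)|\le\sigma(t_{ik})$.

Let $p\in R$ and $x_i=\sqrt{c_i'v_i}$. By (5), an internal line contributes at least $g_{ik}(x_i^2+x_k^2-2\kappa_{ik}x_ix_k)$ to $c'\cdot p$, where

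$$\kappa_{ik}^2=1+(1+\tau_{ik}^2)\sinh^2(t'_{ik}/2)\le\cosh^2(t_{ik}/2).$$

A line at the slack contributes at least $g_{i0}(x_i^2-\sec^n\!\phi\,\sqrt{c_i}\,x_i)$. Hence

$$c'\cdot p\ge\sec^{2n}\!\phi\ \mathcal E(x\cos^n\phi)\ge-\Lambda_0\sec^{2n}\phi.$$

Since $c'\cdot d\ge1$, the claim follows. ∎

### B. Networks with few loops

To remove the dependence on $n$, we round the angles of Lemma 1 toward zero until they close around every loop, and then correct the voltage magnitudes. The correction is an expectation along a random walk, obtained by the standard ground-state (Doob) transform. We use only elementary facts about such walks [16]. The main difficulty is to show that the walk cannot circulate many times through a modified line.

Take $c,u,\theta$ from Lemma 1. For $i\sim k$ put $m_{ik}=c_ig_{ik}\lambda_{ik}u_iu_k$, so that $m_{0i}=0$. The derivative of $c\cdot P(u,\theta)$ in $u_i$ vanishes, which gives

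$$\sum_{k\sim i}(m_{ik}-m_{ki})=q_i:=-2c_iP_i\ge0,\qquad i\ge1.\tag{6}$$

Orient each line as $i\to k$ with $c_i\ge c_k$, and put $T=(c_i-c_k)/(c_i+c_k)$. By (4), $m_{ik}>0$ and

$$\frac{m_{ki}}{m_{ik}}=\frac{1-T}{1+T}\cdot\frac{1-\tau_{ik}^2T}{1+\tau_{ik}^2T}.\tag{7}$$

Call the line *one-way* if $m_{ki}<0$. This requires $\tau_{ik}^2T>1$, and so $\phi>\pi/4$. Define rates

$$(a_{ik},a_{ki})=\begin{cases}(m_{ik}-m_{ki},\ 0)&\text{on one-way lines,}\\(m_{ik},\ m_{ki})&\text{on other lines.}\end{cases}$$

Equation (6) remains true with $a$ in place of $m$. On each line put $f=a_{ik}-a_{ki}\ge0$ and $s=a_{ik}+a_{ki}$. On an internal line, with $t=\log(c_i/c_k)$, we have

$$t\,a_{ki}\le f\le\tfrac12\,s\,t\sec^2\phi.\tag{8}$$

Indeed, $T=\tanh(t/2)\le t/2$, and (7) gives $a_{ik}\ge e^ta_{ki}$, which proves the first inequality. For the second, $f/s=1<\tau_{ik}^2T$ on one-way lines, and $f/s=(1+\tau_{ik}^2)T/(1+\tau_{ik}^2T^2)$ on the others.

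Consider the continuous-time walk with jump rates $a$, stopped at the slack. It reaches the slack from every bus. Otherwise some non-empty set of PQ-buses would have no outgoing rate. By (6) that set would have no incoming rate either, which is impossible because $s>0$ on every line.

**Lemma 3.** For every starting bus and every line $i\to k$, the expected number of jumps from $i$ to $k$, minus the expected number from $k$ to $i$, is at most $3+4\sec\phi$.

**Proof.** Let $z_l$ be the expected time spent at the PQ-bus $l$ by the walk started at $o$, and put $z_0=0$. Then

$$\sum_{l'\sim l}(a_{ll'}z_l-a_{l'l}z_{l'})=\mathbf 1_{l=o},\qquad l\ge1.\tag{9}$$

The quantity to be bounded is $fz_i+a_{ki}(z_i-z_k)$.

*The second term.* Suppose $z_i>z_k$. Sum (9) over $X=\{l:z_l>z_k\}$ and subtract $z_k\sum_{l\in X}q_l\ge0$. This gives

$$\sum_{l\in X,\ l'\notin X}\big[a_{ll'}(z_l-z_k)+a_{l'l}(z_k-z_{l'})\big]\le1.$$

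All summands are non-negative, so $a_{ki}(z_i-z_k)\le a_{ik}(z_i-z_k)\le1$.

*The first term.* The expected time spent at a bus is largest when the walk starts there. It is therefore enough to show that $f_ez_o\le2+4\sec\phi$ for a line $e$ oriented out of the starting bus $o$. From now on $i\to k$ is a summation variable running over internal lines, and $\Delta=z_k-z_i$.

Multiplying (9) by $2z_l$ and using (6), we get

$$\sum_{l'\sim l}(a_{ll'}z_l^2-a_{l'l}z_{l'}^2)+q_lz_l^2+\sum_{l'\sim l}a_{l'l}(z_l-z_{l'})^2=2z_o\mathbf 1_{l=o}.\tag{10}$$

Summing over all PQ-buses gives

$$D+\sum_lq_lz_l^2\le2z_o,\qquad D:=\sum_{i\to k}s\Delta^2.\tag{11}$$

Next we derive an inequality of Hardy type. For $b\ge c_o$, sum (10) over $\{l:c_l>b\}$. Drop the non-negative terms, including those from lines at the slack, and integrate with respect to $db/b$. The result is

$$\sum_{i\to k}\bar t\,(a_{ik}z_i^2-a_{ki}z_k^2)\le0,\qquad\bar t=\log\frac{\max(c_i,c_o)}{\max(c_k,c_o)}\in[0,t].$$

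Thus

$$E:=\sum_{i\to k}\bar tfz_i^2\le\sum_{i\to k}\bar t\,a_{ki}(2z_i\Delta+\Delta^2).$$

Use $2\bar tz_i\Delta\le\frac12\bar t^{\,2}z_i^2+2\Delta^2$ and $\bar t\,a_{ki}\le f$. The right side is then at most $E/2+\sum(2a_{ki}+f)\Delta^2=E/2+D$. Hence $E\le2D$.

The flow $f$ is acyclic, because it is positive only where $c$ strictly decreases. By (6) it decomposes into weighted paths to the slack, with total weight $q_l$ starting at $l$. The paths through $e$ have total weight $f_e$. Before reaching $o$, they use only lines with $c_k\ge c_o$, on which $\bar t=t$. Telescoping $z^2$ along each such path up to $o$ gives

$$f_ez_o^2\le\sum_lq_lz_l^2+\sum_{i\to k,\ c_k\ge c_o}f\,(2z_i|\Delta|+\Delta^2).$$

By (8) and the Cauchy–Schwarz inequality, the terms $2fz_i|\Delta|$ sum to at most $\sec\phi\sqrt{2ED}\le2D\sec\phi$. The terms $f\Delta^2$ sum to at most $D$. Now (11) yields $f_ez_o^2\le2z_o(1+2\sec\phi)$, as required. ∎

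**Theorem 2.** Put $\gamma=\exp(400\,\mu\tan\phi\sec\phi)$. For every network and every demand, $\Lambda_R(d)\le\gamma\Lambda_F(d)$. In particular, $\Gamma\le\gamma$. If $\phi\le\pi/4$, then moreover $-\gamma^{-1}\Lambda_R(d)\,d\in F$.

**Proof.** *Chains.* Delete PQ-buses of degree one repeatedly, and call what remains the core. A *junction* is the slack or a bus of degree at least three in the core. The junctions cut the core into *chains*, whose two ends may coincide. Every cycle is a union of chains. If there are $J$ junctions and $L$ chains, then $L=J-1+\mu$ and $2L\ge3(J-1)$. Hence $L\le3\mu$.

Call a one-way line $i\to k$ *exposed* if the walk can get from $i$ to a junction, possibly $i$ itself, without using this line. A one-way line outside the core must point toward the slack, so it is not exposed. Among the one-way lines of a chain that point in the same direction, only the rearmost can be exposed. Thus each chain has at most two exposed lines.

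*Rounding the angles.* Set the angles on exposed lines to zero. Then traverse each chain in a direction in which its angles have a non-negative sum. Decrease the positive angles, keeping them non-negative, until the sum is a multiple of $2\pi$. The total decrease is less than $2\pi$ per chain. The new angles $\theta'$ close around every cycle, and each $\theta'_{ik}$ lies between $0$ and $\theta_{ik}$.

For a line $i\to k$, let $\alpha=\arctan|\tau_{ik}|\le\phi$. By (4), $|\theta_{ik}|\le\alpha$ and $\lambda_{ik}=\cos(\alpha-|\theta_{ik}|)/\cos\alpha$. The same holds for the new value $\lambda'_{ik}$. Therefore

$$0\le\log(\lambda_{ik}/\lambda'_{ik})\le\min\{\,|\theta_{ik}-\theta'_{ik}|\tan\phi,\ \log\sec\phi\,\}.$$

Put $h_{ik}=\log(\lambda_{ik}/\lambda'_{ik})$, increased by $\log2$ if the line is exposed, and put $h_{ki}=-h_{ik}$. Exposed lines exist only if $\tan\phi>1$, and then $2\log(2\sec\phi)\le2.1\tan\phi$. Consequently,

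$$\sum_{i\to k}h_{ik}\le3\mu(2\pi+2.1)\tan\phi\le27\mu\tan\phi,\tag{12}$$

where the sum is over all lines.

*Correcting the magnitudes.* Let $\eta_i$ be the expected sum of $h$ over the jumps of the walk started at $i$, with $\eta_0=0$. By Lemma 3 and (12),

$$\eta_i\le189\,\mu\tan\phi\sec\phi.\tag{13}$$

Put $\xi_{ik}=\eta_i-\eta_k-h_{ik}$. Conditioning on the first jump gives $\sum_ka_{ik}\xi_{ik}=0$ for $i\ge1$. Define $u_i'=e^{-\eta_i}u_i$. By (2),

$$c_i\big[P_i(u,\theta)-e^{2\eta_i}P_i(u',\theta')\big]=\sum_{k\sim i}\rho_{ik},\qquad\rho_{ik}=c_ig_{ik}u_iu_k\big(\lambda'_{ik}e^{\eta_i-\eta_k}-\lambda_{ik}\big).$$

We claim that $\rho_{ik}\ge a_{ik}\xi_{ik}$ in both directions of every line.

The product $\lambda_{ik}\lambda_{ki}=1-(1+\tau_{ik}^2)\sin^2\theta_{ik}$ does not decrease under rounding. On a line that is not exposed, it follows that $\lambda'_{ik}\ge e^{-h_{ik}}\lambda_{ik}$ in both directions, and hence

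$$\rho_{ik}\ge m_{ik}(e^{\xi_{ik}}-1).\tag{14}$$

There are three cases.

1. The line is not one-way. Then $m=a\ge0$ in both directions, and the claim follows from (14).
2. The line $i\to k$ is one-way and not exposed. The buses reachable from $i$ without this line include no junction, so they span a tree that does not contain $k$. The walk from $i$ makes a closed tour of this tree, on which $h$ sums to zero, and then jumps to $k$. Thus $\xi_{ik}=\xi_{ki}=0$, and (14) again gives the claim.
3. The line $i\to k$ is exposed. Then $\lambda'_{ki}=1$ and $\lambda_{ki}<0$, so $\rho_{ki}\ge0=a_{ki}\xi_{ki}$. In the other direction, $\rho_{ik}=m_{ik}(2e^{\xi_{ik}}-1)$, and $m_{ik}\le a_{ik}\le2m_{ik}$ by (7). The claim follows from $2e^\xi-1\ge\max(\xi,2\xi)$.

Summing over $k$, we obtain

$$P_i(u',\theta')\le e^{-2\eta_i}P_i(u,\theta)\le-e^{-2\eta_i}\Lambda_R(d)\,d_i.$$

Since $P(u',\theta')\in F$, the bound follows from (13). If $\phi\le\pi/4$, all $\lambda'_{ik}$ are non-negative, and Lemma 2 gives the last assertion. ∎

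## IV. Non-Convexity of Homogeneous Meshed Networks

In this section every line has $\tau_{ik}=\tan\phi>0$. We write $\omega=1-j\tan\phi=e^{-j\phi}\sec\phi$.

### A. Networks with separated scales

Put $G_i=\sum_kg_{ik}$ and $U_i=\sum_kg_{ik}V_k/G_i$. Equation (1) becomes

$$P_i=G_i\big(|V_i-\omega U_i/2|^2-|\omega U_i/2|^2\big).\tag{15}$$

Thus $P_i\le0$ exactly when $V_i=\zeta_i\omega U_i$ for some $\zeta_i$ in the disc $\mathbb D=\{\zeta:|2\zeta-1|\le1\}$. If $\zeta_i$ is on the boundary circle, then $P_i=0$.

We choose the conductances so that each bus is affected almost only by earlier buses. A *scheme* assigns to each bus $i\ge1$ weights $w_{ik}\ge0$, $k<i$, with sum one. Its network has conductances $g_{ik}=\epsilon^iw_{ik}$, with no line where $w_{ik}=0$. Its demand $d$ equals $\epsilon^n$ at bus $n$ and zero elsewhere. As $\epsilon\to0$, the equations $V_i=\zeta_i\omega U_i$ become the recursion

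$$V_i=\zeta_i\,\omega\sum_{k<i}w_{ik}V_k.\tag{16}$$

Let $A_1$ be the maximum of $|V_n|$ in (16) over $\zeta_i\in\mathbb D$. The choice $\zeta_i=1/\omega$ shows that $A_1\ge1$. By the maximum modulus principle, $A_1$ is attained with all $\zeta_i$ on the boundary circle.

As in vector relaxations of cut problems [17], we also run (16) in a higher dimension. Let $A_2$ be the maximum of $\|V_n\|$ when $V_i\in\mathbb C^2$, $V_0=(1,0)^T$, and each $\zeta_i$ is a $2\times2$ matrix with $2\zeta_i-1$ unitary.

Two schemes are connected in series by identifying the last bus of one with bus $0$ of the other. Both $A_1$ and $A_2$ are multiplicative under this operation, by linearity and unitary invariance.

**Lemma 4.** There is an integer $K=K(\phi)$ such that the following hold for every scheme and every $0<\epsilon\le K^{-n}$.

(a) $2\sqrt{\Lambda_F(d)}\le A_1+K^n\epsilon$.

(b) $-\Lambda d\in F$ whenever $\Lambda\ge0$ and $2\sqrt\Lambda\le A_1-K^n\epsilon$.

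(c) Two points of $F$ have midpoint $-\Lambda d$ with $2\sqrt\Lambda\ge A_2-K^n\epsilon$.

**Proof.** Fix the $\zeta_i$, scalar or matrix. They have norm at most one. The linear system $V_i=\zeta_i\omega U_i$ differs from (16) by at most $4\epsilon\sec\phi$ in the maximal row-sum norm, provided $\epsilon\le1/2$. The system (16) is unit triangular, and its inverse has norm at most $(n+1)\sec^n\phi$. For $K$ large enough, the Neumann series shows that the exact system has a unique solution, continuous in $\zeta$. It also shows that $\omega U_n$ differs from its value for (16) by at most $K^n\epsilon$.

In (16), $\omega U_n$ does not depend on $\zeta_n$, and its largest norm is $A_1$ or $A_2$, respectively. Since $G_n=\epsilon^n$, equation (15) gives $-P_n\le\epsilon^n|\omega U_n|^2/4$, with equality for $\zeta_n=1/2$. This proves (a).

For (b), take optimal $\zeta_1,\dots,\zeta_{n-1}$ on the boundary circle and move $\zeta_n$ from $1/2$ to $0$. Then $P_1,\dots,P_{n-1}$ stay zero, and $P_n$ passes through all the required values.

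For (c), take optimal matrices $\zeta_1,\dots,\zeta_{n-1}$ and $\zeta_n=1/2$. Write the exact solution as $(V_i',V_i'')^T$. Both $V'+V''$ and $V'-V''$ equal one at the slack. By the parallelogram law, the average of their injections is (15) with norms in $\mathbb C^2$. This average vanishes for $i<n$ and equals $-\epsilon^n\|\omega U_n\|^2/4$ at bus $n$. ∎

In (16), a path of $m$ buses multiplies its input by $\omega^mZ$. Here $Z$ ranges over the set $\mathbb D_m$ of products of $m$ points of $\mathbb D$. Let $\langle\alpha\rangle$ denote the distance from $\alpha$ to $2\pi\mathbb Z$.

**Lemma 5.** For $m\ge3$, the set $\mathbb D_m$ lies in the unit disc and contains a point of modulus $1-O(1/m)$ in every direction. Uniformly in $\alpha$,

$$\max_{Z\in\mathbb D_m}\Re(e^{j\alpha}Z)=1-\frac{\langle\alpha\rangle^2}{2m}+O(m^{-2}).$$

**Proof.** The points of $\mathbb D$ are $re^{ja}$ with $|a|\le\pi/2$ and $0\le r\le\cos a$. Taking equal factors gives $Z=e^{-j\alpha}\cos^m(\langle\alpha\rangle/m)$. This proves the first assertion and the lower bound.

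If $\Re(e^{j\alpha}Z)>0$, then it is at most $\prod_{i=0}^m\cos a_i$. Here $a_1,\dots,a_m$ are the arguments of the factors, $|a_0|\le\pi/2$, and $\sum a_i\equiv-\alpha$ modulo $2\pi$. Since $\cos a\le e^{-a^2/2}$ for $|a|\le\pi/2$, the product is at most $\exp(-\langle\alpha\rangle^2/(2m+2))$. ∎

### B. Series-parallel model

A long path amplifies the voltage most when it turns the phase by $\phi$ per line. We connect in parallel four paths whose preferred phases disagree. A scalar solution must compromise between them, whereas a vector solution can turn all four into the second coordinate at a smaller cost.

**Theorem 3.** There is an absolute constant $C$ with the following property. For every $0<\phi<\pi/2$ and every integer $N\ge1$, there is a homogeneous series-parallel network with $x/r=\tan\phi$, $3N$ loops and at most $CN/\phi$ PQ-buses. For a demand $d$ at a single bus of this network, two points of $F$ have midpoint $-\Lambda d$ with

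$$\Lambda\ge e^{N\phi/C}\Lambda_F(d).$$

**Proof.** Let $r=\lceil2\pi/(5\phi)\rceil$ and $\beta=r\phi$, so that $\beta\in[2\pi/5,4\pi/5]$. Define $b_0,\dots,b_3$ by

$$b(z)=\sum_{l=0}^3b_lz^l=\frac{(1+z)(1-2z\cos\beta+z^2)}{4(1-\cos\beta)}.$$

These coefficients are positive and sum to one. Moreover $b(e^{j\beta})=0$, and $|b(e^{2j\beta})|=|\cos\beta\,(2\cos\beta+1)|\le1/2$. For any $\psi$, the angles $\alpha_l=\psi+l\beta$ therefore satisfy

$$\sum b_l\cos\alpha_l=0,\qquad\sum b_l\cos^2\alpha_l\ge1/4.$$

For every $\alpha$ we have

$$\langle\alpha\rangle^2\ge\frac{\pi^2}4-\pi\cos\alpha+\frac{\cos^2\alpha}6.$$

To see this, put $a=\pi/2-\langle\alpha\rangle$, so that $\cos\alpha=\sin a$, and use $\pi(a-\sin a)\le\pi|a|^3/6\le5a^2/6$. Hence

$$\sum b_l\langle\psi+l\beta\rangle^2\ge\frac{\pi^2}4+\frac1{24}\quad\text{for all }\psi.\tag{17}$$

Consider the scheme with four paths from bus $0$, containing $m_l=M+lr$ buses for $l=0,\dots,3$. Their ends feed one last bus, with weights proportional to $b_lm_l\cos^{m_l}\phi$. For some constant $B>0$,

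$$V_n=\zeta_nBe^{-j\phi}\sum_lb_lm_le^{-jm_l\phi}Z_lV_0,$$

where $Z_l$ is the product of the $\zeta_i$ along path $l$. Put $\bar m=\sum b_lm_l$. Writing the modulus as the largest real part after a rotation, and using Lemma 5 and (17), we get

$$A_1/B\le\bar m-\frac{\pi^2}8-\frac1{48}+O(1/M).$$

In the vector problem, use at every bus of path $l$ the matrix

$$\zeta=\cos a_l\ e^{a_lJ_l},\qquad a_l=\frac\pi{2m_l},\qquad J_l=\begin{pmatrix}0&-e^{-jm_l\phi}\\e^{jm_l\phi}&0\end{pmatrix}.$$

The matrix $J_l$ is skew-Hermitian and $J_l^2=-1$, so $2\zeta-1=e^{2a_lJ_l}$ is unitary. We have $Z_l=\cos^{m_l}(a_l)J_l$ and $e^{-jm_l\phi}J_lV_0=(0,1)^T$. Therefore

$$A_2/B\ge\sum b_lm_l\cos^{m_l}a_l\ge\bar m-\frac{\pi^2}8.$$

Fix $M$ to be a sufficiently large absolute constant. Then $A_2/A_1\ge1+1/(100\bar m)$. The scheme has three loops, and both $\bar m$ and its number of buses are $O(1/\phi)$.

Connect $N$ copies in series. By Lemma 4, for small enough $\epsilon$ there is a midpoint $-\Lambda d$ with $\Lambda/\Lambda_F(d)\ge(A_2/A_1)^N$. This is at least $e^{N\phi/C}$. ∎

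Since $F$ is a projection of the full solvability set of real and reactive powers, the theorem applies to that set as well. The midpoint of the two complex injection vectors remains unsolvable after division by any factor smaller than $e^{N\phi/C}$.

**Corollary.** Let $\Gamma(n,\mu,\phi)$ be the supremum of $\Gamma$ over networks with at most $n$ PQ-buses, at most $\mu$ loops and $|\tau_{ik}|\le\tan\phi$. Fix $\phi_0<\pi/2$. For $0<\phi\le\phi_0$, $\mu\ge3$ and $n\ge C/\phi$,

$$\log\Gamma(n,\mu,\phi)=\Theta\big(\min\{\mu\phi,\ n\phi^2\}\big),$$

with constants depending only on $\phi_0$.

**Proof.** The upper bound follows from Theorems 1 and 2. For the lower bound, take $N=\lfloor\min\{\mu/3,\ n\phi/C\}\rfloor$ in Theorem 3. ∎

### C. Hardness of approximation

By Theorem 1, for fixed $\phi$ a convex program estimates the loadability within a factor $2^{O(n)}$. We now show that the exponent is nearly optimal among all polynomial-time methods, unless P = NP.

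We use the gap hardness of MAX-CUT [18]. Let $\nu$ be the smallest fraction of the edges of a multigraph left uncut by a bipartition. There is a constant $\gamma_0>0$ such that, given the multigraph and a rational $\nu_0$, it is NP-hard to distinguish $\nu\le\nu_0$ from $\nu\ge\nu_0+\gamma_0$.

**Theorem 4.** Fix a rational $\tan\phi>0$ and $0<\delta<1$. Consider a homogeneous network with this $x/r$ ratio and rational conductances given in binary, and a rational vector $p\le0$ with one non-zero entry. It is NP-hard to distinguish the case $p\in F$ from the case $\Lambda_F(-p)<2^{-n^{1-\delta}}$.

**Proof.** *A problem on the circle.* Give each vertex $v$ of the multigraph an angle $\psi_v$, and add a reference angle $\psi_*$. Fix an integer $\kappa\ge2/\gamma_0$. For each edge $vv'$, form the term $\langle\psi_v-\psi_{v'}-\pi\rangle^2$. For each of its two ends $v$, also form $\kappa$ copies of both terms $\langle\psi_v-\psi_*\pm\pi/2\rangle^2$. Let $L$ be the total number of terms, and let $\Xi$ be the minimum of their average.

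Round $\psi_v-\psi_*$ to the nearer of $0$ and $\pi$ modulo $2\pi$, and let $\delta_v$ be the rounding distance. The rounding defines a bipartition. The two terms joining $v$ to $*$ sum to $\pi^2/2+2\delta_v^2$. The term of an uncut edge is at least $\pi^2-2\pi(\delta_v+\delta_{v'})$. Since $2\kappa\delta_v^2-2\pi\delta_v\ge-\pi^2/(2\kappa)$,

$$\kappa+\nu-1/\kappa\le(1+4\kappa)\,\Xi/\pi^2\le\kappa+\nu.$$

The upper bound comes from an optimal bipartition with all $\delta_v=0$. Thus the two cases of MAX-CUT are separated by a constant additive gap in $\Xi$.

Each term has the form $\langle\psi_v-\psi_{v'}-\alpha_e\rangle^2$ with $\alpha_e\in\frac\pi2\mathbb Z$, where $*$ now counts as a vertex. Since $\tan\phi$ is rational and positive, either $\phi=\pi/4$ or $\phi/\pi$ is irrational [19]. In both cases we can replace $\alpha_e$ by $r_e\phi$, with $r_e\ge0$ even and bounded by a constant, while keeping half of the gap. Call the new minimum $\Xi'$.

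*The scheme.* Build it in three layers.

1. For each vertex $v$, take a path of $M^2$ buses from bus $0$.
2. For each term $e$, continue the path of $v$ by a new path of $M+r_e$ buses, and the path of $v'$ by a new path of $M$ buses. Let their ends feed the first bus of another path of $M^2$ buses, with weights proportional to $\cos^{r_e}\phi$ and $1$.
3. Let the ends of these $L$ paths feed the last bus, with weights proportional to $1+\cos^{r_e}\phi$.

All weights are rational. By (16),

$$A_1=B\max\Big|\frac1{2L}\sum_eZ_e''\big(e^{-jr_e\phi}Z_eZ_v+Z_e'Z_{v'}\big)\Big|,\qquad B=\frac{2L\sec^{2M^2+M+1}\phi}{\sum_e(1+\cos^{r_e}\phi)},$$

where $Z_v,Z_e''\in\mathbb D_{M^2}$, $Z_e\in\mathbb D_{M+r_e}$ and $Z_e'\in\mathbb D_M$.

By Lemma 5 and the maximum modulus principle, we may take $Z_v=e^{j\psi_v}$ and $Z_e''=e^{-j\psi_e}$ with free angles. This changes $A_1/B$ by $O(M^{-2})$. Now maximize the real part over $Z_e,Z'_e$ using Lemma 5, and then over $\psi_e$ using

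$$\min_{\psi_e}\big(\langle\alpha-\psi_e\rangle^2+\langle\alpha'-\psi_e\rangle^2\big)=\tfrac12\langle\alpha-\alpha'\rangle^2.$$

We obtain

$$A_1/B=1-\frac{\Xi'}{8M}+O(M^{-2}),$$

where the implied constant does not depend on the multigraph. Fix $M$ large. There are then a constant $\chi>1$ and a rational $a>0$, computable in polynomial time, such that $A_1\ge\chi a$ in the first case of MAX-CUT and $A_1\le a$ in the second.

*Amplification.* Let the scheme have $n_0$ PQ-buses. Connect $N=n_0^{\lceil2/\delta\rceil}$ copies in series, so that $n=Nn_0$. Take

$$\epsilon=K^{-n}/2,\qquad p=-(\chi a)^{2N}d/16.$$

All data have polynomial length. The error $K^n\epsilon=1/2$ in Lemma 4 is at most $A_1^N/2$, because $A_1\ge1$. In the first case, part (b) gives $p\in F$. In the second, part (a) gives $\Lambda_F(d)\le a^{2N}$, that is, $\Lambda_F(-p)\le16\chi^{-2N}$. Since $N\ge n^{1-\delta/2}$, this is below $2^{-n^{1-\delta}}$ for all large instances. ∎

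## V. Conclusion

The convexity theorems of [1] for trees and for resistive networks have a common approximate extension. For any topology, the convex hull of the real solvability set overstates loadability by a factor controlled by $n\phi^2$ (Theorem 1) and by $\mu\phi$ (Theorem 2), as long as $\phi$ is bounded away from $\pi/2$. In the range covered by the Corollary, the logarithm of this factor cannot be reduced by more than a constant multiple, even for homogeneous series-parallel networks (Theorem 3). For each fixed rational $x/r>0$, approximation within $2^{n^{1-\delta}}$ is NP-hard on general homogeneous networks (Theorem 4).

Several questions remain. We have not determined the worst case for one or two loops, or in the lossless limit $\phi\to\pi/2$. For $\phi>\pi/4$, Theorem 2 relies on load over-satisfaction, and its constant is too large for numerical use. The two endpoints in Theorem 3 may involve generation, so the theorem does not say how far the consumption-only part of $F$ is from its own convex hull. Finally, it would be useful to know how much smaller $\Gamma$ must be when all line impedances are of comparable size.
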